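# Convex Distortion Tails and Exact Channel Synthesis with Variable-Length Feedback Codes over the Wideband Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete memoryless source is sent by a variable-length code with noiseless feedback. We ask which excess-distortion exponents one code can have at all distortion levels simultaneously. For the infinite-bandwidth Gaussian channel with an almost-sure constraint on cumulative energy, we give a single-letter characterization of the achievable *convex* exponent curves. More generally, we find the optimal exponential moment of every continuous convex function of the joint type of source and reconstruction. For the same channel we find the least expected time needed to synthesize a strictly positive test channel exactly; it can exceed the mutual-information bound. For strictly positive discrete memoryless channels, we show that only capacity matters when the slope of the criterion is below an explicit threshold. Under positivity and nondegeneracy assumptions, this gives the reliability function of a remote source on an interval above the Shannon limit.

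**Index Terms:** Variable-length codes, joint source-channel coding, feedback, large deviations, channel synthesis.

## I. Introduction

If the decoder of a feedback system may choose when to stop, the error exponent of a discrete memoryless channel (DMC) of capacity $C$ at rate $R$ is $B(1-R/C)$. Here $B$ is the largest divergence between two rows of the channel [1]. Truong and Tan [2] carried this theorem of Burnashev over to lossy transmission. At a distortion level $D$ with $0<R(D)<C$, the best excess-distortion exponent is $B(1-R(D)/C)$, and a source code followed by a channel code attains it.

That criterion sees one point of the distribution of the distortion. It treats a near miss like a useless reconstruction, and it guarantees no exponent for a code that works at the Shannon limit $R(D)=C$. This paper studies the rest of the distribution.

### A. Related Works

Schemes with a message phase and a control phase go back to Schalkwijk and Barron [3] and Yamamoto and Itoh [4]. Kostina, Polyanskiy and Verdú [5] treated lossy variable-length transmission under average distortion and under a fixed excess-distortion probability. Guo and Kostina [6] extended the lossless case of [2] to streaming sources. Merhav [7] discussed exponential moments of the distortion in Gaussian source-channel coding. Weissman and Merhav [8] studied exponents for remote sources over noiseless links.

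The closest work is on unequal error protection. Borade, Nakiboğlu and Zheng [9] and Nakiboğlu, Gorantla, Zheng and Coleman [10] found the simultaneous exponents of several groups of bits, using Kudryashov's implicit rejection signal [11]. Nazer, Shkel and Draper [12] found the exponent of one special "red alert" message on the Gaussian channel. In those problems a message is either right or wrong. In ours, the noise can also steer the decoder toward a reconstruction that is unusually bad for the actual source word, and the encoder can resist.

Exact synthesis of a channel from a noiseless link and common randomness asymptotically costs the mutual information [13], [14]. Synthesis from a noisy channel without feedback was studied in [15].

### B. Main Contributions

1. For the Gaussian channel of Definition 1 we solve the problem for every continuous convex criterion (Theorem 1). In the optimal code, an encoder that has detected a failure splits its remaining energy between rejecting the transmission and limiting the damage should the rejection be missed.
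2. For the same channel we find the cost of exact synthesis of any strictly positive test channel (Theorem 3).
3. For strictly positive DMCs we solve the problem under a slope condition (Theorem 4). This yields a remote-source reliability function that can strictly exceed the separation bound (Corollary 5).

The direct part borrows three tools: Föllmer's drift [16], [17], the logarithmic transformation of risk-sensitive control [18], and online gradient ascent [19], used in the spirit of Blackwell approachability [20].

### C. Organization of the Paper

Section II gives the model and Section III the results. Sections IV and V prove the two halves of Theorem 1. The remaining proofs are in the appendices.

### D. Notational Conventions

Logarithms are natural, $h_2$ is the binary entropy, and $x_+=\max\{x,0\}$. A law $Q$ on $\mathcal V\times\mathcal U$ has marginals $Q_V,Q_U$ and mutual information $I(Q)$. We write $\langle Q,f\rangle$ for the mean of $f$ and $\|\cdot\|$ for total variation distance. Standard estimates on types [21] are used freely.

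## II. Problem Setting

### A. Basic Definitions

The source letters are i.i.d. with a strictly positive law $P_V$ on a finite set $\mathcal V$. The reconstruction $U^N$ has letters in a finite set $\mathcal U$, and $T_N$ is the joint type of $(V^N,U^N)$. Let $\mathcal P(c)$ be the set of joint laws $P$ with first marginal $P_V$ and $I(P)\le c$.

**Definition 1.** The *Gaussian channel* of capacity $C>0$ is $Y_t=\int_0^tX_r\,dr+Z_t$, where $Z$ is a standard Brownian motion. A code consists of:

- an input $X$, progressively measurable in $(V^N,Y)$, such that on every path
$$\tfrac12\int_0^tX_r^2\,dr\le Ct\qquad\text{for all }t;\tag{1}$$
- a stopping time $\tau_N$ of $Y$ and a reconstruction $U^N$ determined by $Y_{[0,\tau_N]}$.

Given $V^N=v$, the law $\mathbb P_v$ of $Y_{[0,t]}$ has density $\exp(\int X\,dY-\frac12\int X^2dr)$ with respect to Wiener measure $\mathbb W$. We call $\frac12\int X^2dr$ the *energy*. Under (1), energy may be saved but not borrowed. A constraint on average energy alone would permit error-free transmission [22]. The noise received during a silent interval supplies any randomness that the terminals need.

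**Definition 2.** For a DMC $W$, a code has inputs $X_j=f_j(V^N,Y^{j-1})$, with a stopping time and a reconstruction as above. We assume that all entries of $W$ are positive and that its capacity $C$ is positive. With $P_Y^*$ the capacity-achieving output law, put
$$J=\max_xD(P_Y^*\|W(\cdot|x))>0.$$

**Definition 3.** A sequence of codes is *admissible* if $\limsup\mathbb E\tau_N/N\le1$. For a continuous function $\Gamma$ on the joint laws, define
$$\Lambda^*(\Gamma)=\inf\ \limsup_{N\to\infty}\frac1N\ln\mathbb E\,e^{N\Gamma(T_N)},$$
where the infimum is over admissible sequences.

A diagonal argument shows that the infimum is attained. There are polynomially many types, so $\Lambda^*(\Gamma)\le0$ means that one sequence of codes has $\mathbb P(T_N=Q)\le e^{-N\Gamma(Q)+o(N)}$ uniformly in $Q$.

A decoder that knew $V^N$ would achieve exactly
$$\Lambda_0(\Gamma)=\max_\mu\Big\{\min_{Q:\,Q_V=\mu}\Gamma(Q)-D(\mu\|P_V)\Big\},$$
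by the method of types. Hence $\Lambda^*\ge\Lambda_0$ on every channel.

For $P\in\mathcal P(c)$ define
$$E_{P,c}(Q)=D(Q_V\|P_V)+\Big(\sqrt{c-I(P)+I(Q)}+\sqrt c\Big)^2.\tag{2}$$
For $P\in\mathcal P(C)$ define
$$L(P,\Gamma)=\max\Big\{\Gamma(P),\ \max_{Q:\,Q_U=P_U}\big[\Gamma(Q)-E_{P,C}(Q)\big]\Big\}.$$
Writing $Q=P_U\times Q_{V|U}$ shows that $L$ is continuous in $P$.

## III. Main Results

**Theorem 1.** *On the Gaussian channel, every continuous convex $\Gamma$ satisfies*
$$\Lambda^*(\Gamma)=\max\Big\{\Lambda_0(\Gamma),\ \min_{P\in\mathcal P(C)}L(P,\Gamma)\Big\}.\tag{3}$$
*The inequality "$\ge$" holds without convexity.*

*Proof.* Proposition 9 gives "$\le$". Proposition 11 and the bound $\Lambda^*\ge\Lambda_0$ give "$\ge$". ∎

**Corollary 2.** *Let $d:\mathcal V\times\mathcal U\to[0,d_{\max}]$ satisfy $\min_ud(v,u)=0$ for all $v$. Let $G\ge0$ be continuous and convex on $[0,d_{\max}]$, with $G(0)=0$. On the Gaussian channel, some admissible sequence satisfies*
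$$\liminf_{N\to\infty}-\tfrac1N\ln\mathbb P\big(\langle T_N,d\rangle\ge D\big)\ge G(D)\quad\text{for all }D\in[0,d_{\max}]\tag{4}$$
*if and only if some $P\in\mathcal P(C)$ satisfies*
$$G(\langle P,d\rangle)=0,\qquad G(\langle Q,d\rangle)\le E_{P,C}(Q)\ \text{ whenever }Q_U=P_U.$$

*Proof.* Take $\Gamma(Q)=G(\langle Q,d\rangle)$, so that $\Lambda_0(\Gamma)=0$. Since $G$ is nondecreasing, (4) is equivalent to $\mathbb Ee^{N\Gamma(T_N)}\le e^{o(N)}$. One direction is Markov's inequality. For the other, cut $[0,d_{\max}]$ into short intervals. Now apply Theorem 1. ∎

Next let $P$ be a strictly positive joint law with first marginal $P_V$ and $R=I(P)>0$. Let $c^*(P)$ be the infimum of $\limsup C\,\mathbb E\tau_N/N$ over sequences of Gaussian codes for which $(V^N,U^N)$ has *exactly* the law $P^N$. Put
$$\imath(v,u)=\ln\frac{P(u|v)}{P_U(u)},\qquad\Delta(Q)=D(Q_{U|V}\|P_{U|V}|Q_V).$$

**Theorem 3.** *For such $P$, with an empty maximum read as zero,*
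$$c^*(P)=\max\Bigg\{R,\ \max_{Q:\ Q_U=P_U,\ \Delta(Q)\ge R}\frac{\big(R-\langle Q,\imath\rangle\big)_+^2}{4\Delta(Q)}\Bigg\}.\tag{5}$$

**Theorem 4.** *Consider a DMC as in Definition 2. Let $\Gamma$ be continuous, and let $P$ minimize it over $\mathcal P(C)$. Suppose that*
$$\Gamma\big((1-\alpha)P+\alpha Q\big)\le\Gamma(P)+\alpha J\tag{6}$$
*for all $\alpha\in[0,1]$ and all $Q$ with $Q_U=P_U$. Then $\Lambda^*(\Gamma)=\max\{\Lambda_0(\Gamma),\Gamma(P)\}$.*

For a *remote source*, the pairs $(S_i,V_i)$ are i.i.d. on a finite set, the encoder sees only $V^N$, and the distortion is $\frac1N\sum_id(S_i,U_i)$ with $0\le d\le d_{\max}$. Assume that $P_{S|V}$ is strictly positive and that no $d(\cdot,u)$ is constant. The Shannon limit is $D_0=\min_{P\in\mathcal P(C)}\mathbb Ed(S,U)$, where $S-V-U$ is a Markov chain. It is smaller than $D_1=\min_u\max_sd(s,u)$. For $D_0<D<D_1$ put
$$\psi_\theta(v,u)=\ln\mathbb E[e^{\theta d(S,u)}|V=v],\qquad\phi_D(Q)=\max_{\theta\ge0}\{\theta D-\langle Q,\psi_\theta\rangle\},$$
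$$\Theta_R(D)=\max_{P\in\mathcal P(R)}\phi_D(P),\qquad\Theta_{\rm src}(D)=\min_\mu\Big\{D(\mu\|P_V)+\max_{Q:\,Q_V=\mu}\phi_D(Q)\Big\}.$$
Let $\theta_0=J/d_{\max}$ and $\zeta=\min_{v,u}[\psi'_{\theta_0}(v,u)-\psi'_0(v,u)]>0$, with derivatives taken in $\theta$.

**Corollary 5.** *Consider such a remote source and a DMC as in Definition 2, and let $D_0<D<D_1$. Suppose that (a) $D\le D_0+\zeta$, or (b) $P_{S|V}(s|v')\le e^JP_{S|V}(s|v)$ for all $s,v,v'$. Then the best exponent of the probability that the distortion exceeds $D$, over admissible sequences, is*
$$E^*(D)=\min\{\Theta_C(D),\Theta_{\rm src}(D)\}.$$

Theorem 3 is proved in Appendix A, and the last two statements in Appendix B. We add five remarks.

1. In (2), $C-I(P)$ is the divergence of a typical accepted output from pure noise. A further $I(Q)$ is needed to correlate that output with the source according to $Q$. The encoder resists with energy $C$, and the amplitudes add. For $Q=P_V\times P_U$, (2) is the wideband limit of the red-alert exponent [12].

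2. Take a uniform binary source, Hamming distortion, and $C=\ln2-h_2(D_0)$ with $0<D_0<\frac12$. Among the curves of Corollary 2 that are positive at every $D>D_0$, there is a largest achievable one:
$$G(D)=\begin{cases}C\,(D-D_0)_+/(\frac12-D_0),&D\le\frac12,\\[2pt]\big(\sqrt{\ln2-h_2(D)}+\sqrt C\big)^2,&D\ge\frac12.\end{cases}$$
Indeed, $P$ must be the symmetric test channel with crossover $D_0$. The second line is then the minimum of (2) at distortion $D$, and convexity forces the chord below $\frac12$. The curve is convex because $\sqrt{\ln2-h_2}$ is convex and $C\le8(\frac12-D_0)^2$. So a code at the Shannon limit can have an exponent that grows linearly from that limit.

3. If $\imath\ge-R$ everywhere, (5) equals $R$. For a uniform bit and a symmetric test channel with crossover $q<\frac12$, it equals $\frac14(1-2q)\ln\frac{1-q}q$, which exceeds $R$. This follows from Hoeffding's bound on the binary divergence [23], namely $D(t\|q)\ge\frac{(t-q)^2}{1-2q}\ln\frac{1-q}q$ for $t\ge q$, with equality at $t=1-q$.

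4. The separation bound for a remote source counts every channel decoding error as a failure. It is at most $\max_{R\le C}\min\{\Theta_R(D),B(1-R/C)\}$. Take a uniform bit seen through a binary symmetric channel with crossover in $(0,\frac12)$, Hamming distortion, and $C<\ln2$. Then $\phi_D(Q)$ is a decreasing function of $Q(V\ne U)$, strictly so where it is positive. Hence $\Theta_{\rm src}\ge\Theta_C>\Theta_R$ for $R<C$. The separation bound is therefore strictly below $E^*(D)$ throughout the range of Corollary 5, in contrast with [2].

5. Theorem 4 needs some restriction on $\Gamma$. For the sharp threshold criterion of [2], the answer depends on $B$ as well as on $C$.

## IV. Achievability Proof

We first describe two inputs for a single *slot*, meaning a unit interval of time with the output restarted at zero. Let $\xi$ be standard normal. Let $h:\mathbb R\to(0,\infty)$ be measurable, bounded and bounded away from zero, with $\mathbb Eh(\xi)=1$. Put
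$$H(t,y)=\mathbb Eh(y+\sqrt{1-t}\,\xi),\qquad H_t=H(t,Y_t),$$
$$b_t=\partial_y\ln H(t,Y_t)\quad(t<1),\qquad\rho_t=\tfrac12\int_0^tb_r^2\,dr.$$
The process $b$ is Föllmer's drift. Under $\mathbb W$, $H_t$ is a bounded martingale with $dH=Hb\,dY$. It is bounded away from zero, so $\mathbb E_{\mathbb W}\rho_1<\infty$, and Itô's formula gives
$$\ln H_t=\int_0^tb\,dY-\rho_t,\qquad H_1=h(Y_1).\tag{7}$$
For $\ell>0$ let $\sigma=\inf\{t:\rho_t\ge\ell\}\wedge1$. The first lemma is standard [16], [17].

**Lemma 6.** *The input $b_t\mathbf 1\{t\le\sigma\}$ has energy at most $\ell$. Its output density equals $H_1$ on $\{\rho_1<\ell\}$. Under the law $H_1\,d\mathbb W$,*
$$\mathbb E(\rho_1-\ln H_1)^2=2\,\mathbb E\ln H_1.$$

*Proof.* By (7), the output density is $H_\sigma$. Under $H_1\,d\mathbb W$, the process $\tilde Z=Y-\int b\,dr$ is a Brownian motion, and $\ln H_1-\rho_1=\int b\,d\tilde Z$. This integral has mean zero and second moment $2\mathbb E\rho_1$. ∎

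**Lemma 7.** *Let $F$ be a function of $Y_1$ with $|F|\le A$, where $A>0$. Let $\nu>1$ and $s=1-1/\nu$. There is an input whose energy $\varepsilon$ is at most $12A/(\nu-1)^2$ on every path and for which*
$$\mathbb E\,e^{F+\nu\varepsilon}\le2\big(\mathbb E_{\mathbb W}e^{sF}\big)^{1/s}.$$

*Proof.* Put $\gamma=1/(\nu-1)$. Then $1/s=1+\gamma$, $\nu\gamma^2=\gamma+\gamma^2$ and $\gamma s<1$. Take $h=e^{sF}/\mathbb E_{\mathbb W}e^{sF}$ and $\ell=12A$, and send $-\gamma b_t\mathbf 1\{t\le\sigma\}$. The energy is $\varepsilon=\gamma^2\rho_\sigma\le\gamma^2\ell$. By (7), the output density is
$$\exp\Big(-\gamma\int_0^\sigma b\,dY-\gamma^2\rho_\sigma\Big)=H_\sigma^{-\gamma}e^{-\nu\varepsilon}.$$
Therefore
$$\mathbb E\,e^{F+\nu\varepsilon}=\big(\mathbb E_{\mathbb W}e^{sF}\big)^{1/s}\ \mathbb E_{\mathbb W}\big[H_1(H_1/H_\sigma)^\gamma\big].$$

The event $\{\sigma=1\}$ contributes at most $1$ to the last expectation. On $\{\sigma<1\}$ we have $(H_1/H_\sigma)^\gamma\le e^{2A}$ and $\rho_\sigma=\ell$. The process $H_t^{1/2}e^{\rho_t/4}$ is the stochastic exponential of $\frac12\int b\,dY$, and $H_t\le e^{2A}$. Hence
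$$\mathbb E_{\mathbb W}[H_1;\sigma<1]=\mathbb E_{\mathbb W}[H_\sigma;\sigma<1]\le e^{A-\ell/4}=e^{-2A}.$$
So $\{\sigma<1\}$ also contributes at most $1$. ∎

We use three further facts.

- **An identity.** For $x,y>0$,
$$\min_{\nu>1}\Big\{\frac{\nu x}{\nu-1}+\nu y\Big\}=(\sqrt x+\sqrt y)^2,\quad\text{attained at }\nu=1+\sqrt{x/y}.\tag{8}$$
- **Online gradient ascent [19].** Let $\Omega$ be a compact convex Euclidean set of diameter $r$. Consider any sequence of at most $K$ concave functions $g_k$ on $\Omega$ with gradients of norm at most $r'$. Projected gradient ascent with step $K^{-1/2}$ chooses each $\omega_k$ from the earlier functions only, and
$$\sum_kg_k(\omega_k)\ge\max_{\omega\in\Omega}\sum_kg_k(\omega)-\tfrac12(r^2+r'^2)\sqrt K.\tag{9}$$
- **Orthogonal signals.** Send one of $\mathsf m$ orthogonal signals of energy $\varepsilon$ and decode by maximum likelihood. By symmetry and the pairwise error bound, the resulting channel keeps the index with probability $1-\beta$ and otherwise replaces it by a uniform one, where $\beta\le\mathsf me^{-\varepsilon/2}$.

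**Proposition 8 (One round).** *Let $P$ be strictly positive with first marginal $P_V$. Let $R=I(P)<c$ and $a=c-R$. Let $\Gamma$ be continuous and convex, with*
$$\Gamma(P)\le4a,\qquad\Gamma(Q)\le E_{P,c}(Q)\ \text{ whenever }Q_U=P_U.\tag{10}$$
*For each $\delta>0$ there is an integer $K$ with the following property. For multiples $N$ of $K$, there is a scheme that uses $K+1$ slots and energy at most $N(c+3\delta)$ on every path. It has a reconstruction $U^N$, an acceptance event $\mathcal A$ determined by the output, and an alarm event $\mathcal N$, such that:*

*(i) $\mathbb P(\mathcal A\cap\mathcal N^c)\to1$.*

*(ii) On $\mathcal N^c$, $\Gamma(T_N)\le\Gamma(P)+\delta$. Also, $\mathbb P(V^N=v,U^N=u,\mathcal N^c)\le P^N(v,u)$ for all $v,u$.*

*(iii) $\mathbb E[e^{N\Gamma(T_N)};\mathcal A\cap\mathcal N]\le e^{7\delta N}$ for large $N$.*

The scheme works as follows. The source is cut into $K$ blocks, one per slot, and the last slot is a control phase. The encoder produces the test channel by Lemma 6 until a block goes wrong. It then wants a rejection, but the noise may force an acceptance. So it spends energy, through Lemma 7, on keeping the later blocks away from costly reconstructions, and it uses what remains to signal rejection. It learns online both the direction to guard against and the price $\nu$ of energy.

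*Proof.*

**Step 1: Choice of Constants.**

By convexity and compactness, finitely many affine minorants approximate $\Gamma$ uniformly. Their convex hull is a compact convex set $\Phi$ of functions on $\mathcal V\times\mathcal U$ with
$$\Gamma(Q)-\delta\le\max_{\varphi\in\Phi}\langle Q,\varphi\rangle\le\Gamma(Q)\quad\text{for all }Q.$$
Let $M\ge1$ bound $|\Gamma|$ and all $|\varphi|$. By continuity and compactness, choose $\eta>0$ so that
$$\Gamma(Q)\le\Gamma(P)+\delta\ \text{ if }\|Q-P\|\le\eta,\qquad\Gamma(Q)\le E_{P,c}(Q)+\delta\ \text{ if }\|Q_U-P_U\|\le\eta.\tag{11}$$
Put
$$\nu_0=1+\sqrt{\frac a{c+2\delta}},\qquad\nu_1=\max\Big\{2,\ 1+\sqrt{\frac a\delta},\ \frac{2(M+a)}\delta\Big\},\qquad\bar\varepsilon=\frac{12M}{(\nu_0-1)^2}.$$
On $\Omega=\Phi\times[\nu_0,\nu_1]$ define
$$g(\varphi,\nu;Q,\varepsilon)=\langle Q,\varphi\rangle+\nu(\varepsilon-c)-\frac{\nu a}{\nu-1}.$$
This is concave in $(\varphi,\nu)$, with gradient bounded uniformly over $Q$ and $\varepsilon\in[0,\bar\varepsilon]$. Choose $K$ so large that $M$, $\bar\varepsilon$ and the last term of (9) are each at most $\delta K$ in absolute value. Let $n=N/K$.

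**Step 2: The Encoder and the Decoder.**

Fix a quantizer $\kappa:\mathbb R\to\mathcal U^n$ with $\kappa(\xi)\sim P_U^n$. The decoder reconstructs the source block $\mathbf V_k$ by applying $\kappa$ to the output increment of slot $k$. Let $Q_k$ be the joint type of this block and its reconstruction. Let $n\varepsilon_k$ be the energy spent in slot $k$, and let
$$\mathcal T_k=\{\|(Q_k)_U-P_U\|\le\eta\}.$$
The event $\mathcal A$ is that all the $\mathcal T_k$ occur and the increment of slot $K+1$ is at least $\sqrt{2Na}-N^{1/4}$.

*Normal mode.* In slot $k$ the encoder uses Lemma 6 with
$$h(y)=\frac{P^n(\kappa(y)|\mathbf V_k)}{P_U^n(\kappa(y))},\qquad\ell=n(R+\delta).$$
It raises the alarm at the end of the first slot $k_0\le K$ in which $\rho_1\ge\ell$ or $\|Q_{k_0}-P\|>\eta$. The event $\mathcal N$ is that such a slot exists.

*Alarm mode.* For $k_0<k\le K$ write $g_k=g(\,\cdot\,;Q_k,\varepsilon_k)$. The encoder chooses $\omega_k=(\varphi_k,\nu^{(k)})$ by gradient ascent on $g_{k_0+1},\dots,g_{k-1}$. It then uses Lemma 7 with
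$$F=n\langle Q_k,\varphi_k\rangle\mathbf 1\{\mathcal T_k\},\qquad\nu=\nu^{(k)},\qquad A=nM.$$
Thus $\varepsilon_k\le\bar\varepsilon$. The encoder tracks its energy credit
$$w_k=\frac1K\Big(k_0a+\sum_{k_0<j\le k}(c-\varepsilon_j)\Big).$$
If some $w_k$ is below $-\delta$, let $m$ be the first such $k$. The encoder is then *exhausted* and stays silent for the rest of the round. Otherwise let $m=K$. In both cases $-2\delta\le w_m\le c$.

*Control slot.* If there was no alarm, the encoder sends the constant $\sqrt{2Na}$. If there was an alarm and it is not exhausted, it sends $-\sqrt{2N(w_K+2\delta)}$.

Without an alarm, the total energy is at most $N(c+\delta)$. With an alarm, the first $m$ slots use at most
$$nk_0(R+\delta)+n\sum_{k_0<k\le m}\varepsilon_k=nmc+nk_0\delta-Nw_m\le N(c+\delta-w_m).$$
So the total never exceeds $N(c+3\delta)$.

**Step 3: The Event of No Alarm.**

Consider an ideal system in which every message slot has the density $H_1$ of the normal mode. In it, $(V^N,U^N)\sim P^N$. By Lemma 6, the actual and ideal laws of the source and the message slots agree on $\mathcal N^c$. On this event $\|T_N-P\|\le\eta$. Together with (11), this proves (ii).

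In the ideal system, $Q_k\to P$ and $\frac1n\ln H_1\to R$ in probability. Lemma 6, averaged over the source block, gives $\mathbb E(\rho_1-\ln H_1)^2=2nR$. Hence $\rho_1/n\to R$ in probability, and $\mathbb P(\mathcal N^c)\to1$. On $\mathcal N^c$ all the $\mathcal T_k$ occur, and the control test is passed with probability tending to one. This proves (i).

**Step 4: One Slot in the Alarm Mode.**

The event $\{k_0<k\le m\}$ and the point $\omega_k$ depend only on the earlier blocks and slots. The block $\mathbf V_k$ is independent of these. We claim that on this event, for large $n$,
$$\mathbb E\big[e^{ng_k(\omega_k)}\mathbf 1\{\mathcal T_k\}\,\big|\,\text{past}\big]\le e^{2\delta n}.\tag{12}$$

Write $\nu=\nu^{(k)}$ and $s=1-1/\nu$. The integrand is at most $e^{F+\nu n\varepsilon_k}e^{-n(\nu c+a/s)}$. Fix a source block of type $\mu$. Under $\mathbb W$ the reconstruction has law $P_U^n$, so a joint type $Q$ has probability at most $e^{-nI(Q)}$. Therefore
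$$\mathbb E_{\mathbb W}e^{sF}\le1+\sum_Qe^{n(s\Gamma(Q)-I(Q))},$$
where the sum is over joint types with $Q_V=\mu$ and $\|Q_U-P_U\|\le\eta$.

Apply Lemma 7 and average over $\mu$, which has probability at most $e^{-nD(\mu\|P_V)}$. The power $1/s$ is bounded on $\Omega$. So the left side of (12) is at most a fixed polynomial in $n$ times $e^{n\lambda_+}$, where
$$\lambda=\max_{Q:\,\|Q_U-P_U\|\le\eta}\Big\{\Gamma(Q)-D(Q_V\|P_V)-\frac{\nu\,(a+I(Q))}{\nu-1}-\nu c\Big\}.$$
By (8) and (11), $\lambda\le\delta$. This proves (12).

Define
$$\Xi=\prod_{k_0<k\le m}e^{ng_k(\omega_k)}\mathbf 1\{\mathcal T_k\},$$
with $\Xi=1$ if there is no alarm. Iterating (12) gives $\mathbb E\,\Xi\le e^{2\delta N}$.

**Step 5: Acceptance After an Alarm.**

Work on the event $\mathcal N\cap\bigcap_k\mathcal T_k$, and put $\bar g=\frac1K\sum_{k_0<k\le m}g_k$. By (9),
$$e^{N\bar g(\omega)}\le e^{\delta N}\,\Xi\qquad\text{for every }\omega\in\Omega.\tag{13}$$

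Suppose first that the encoder is exhausted. Then $\frac1K\sum_{k_0<k\le m}(\varepsilon_k-c)>\delta$. For any $\varphi\in\Phi$,
$$\bar g(\varphi,\nu_1)\ge-M+\nu_1\delta-2a\ge M\ge\Gamma(T_N).\tag{14}$$

Suppose next that it is not exhausted. Then $w=w_K+2\delta$ lies in $[\delta,c+2\delta]$, so $\nu=1+\sqrt{a/w}$ lies in $[\nu_0,\nu_1]$. Choose $\varphi\in\Phi$ with $\langle T_N,\varphi\rangle\ge\Gamma(T_N)-\delta$. The definition of $w_K$ and two uses of (8) give
$$\begin{aligned}\bar g(\varphi,\nu)&=\frac1K\sum_{k>k_0}\langle Q_k,\varphi\rangle+\frac{k_0}K\Big(\frac{\nu a}{\nu-1}+\nu a\Big)-\Big(\frac{\nu a}{\nu-1}+\nu w_K\Big)\\&\ge\frac1K\sum_{k>k_0}\langle Q_k,\varphi\rangle+\frac{4ak_0}K-(\sqrt a+\sqrt w)^2.\end{aligned}$$
By (10) and (11), $\langle Q_k,\varphi\rangle\le4a+\delta$ for $k<k_0$. Also $\langle Q_{k_0},\varphi\rangle\le M\le\delta K$. Hence
$$\bar g(\varphi,\nu)\ge\Gamma(T_N)-3\delta-(\sqrt a+\sqrt w)^2.\tag{15}$$
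Given the source and the message slots, the Gaussian tail bound shows that the control test is passed with probability at most $e^{-N(\sqrt a+\sqrt w)^2+o(N)}$, uniformly in $w$.

Combining this bound with (13)–(15),
$$\mathbb E[e^{N\Gamma(T_N)};\mathcal A\cap\mathcal N]\le e^{4\delta N+o(N)}\,\mathbb E\,\Xi\le e^{6\delta N+o(N)}.$$
This proves (iii). ∎

**Proposition 9 (Achievability).** *For continuous convex $\Gamma$, the inequality "$\le$" holds in (3).*

*Proof.* Strictly positive laws with $I(P)<C$ are dense in $\mathcal P(C)$: mix with the product of $P_V$ and the uniform law. By continuity of $L$, it suffices to show $\Lambda^*(\Gamma)\le\max\{\Lambda_0(\Gamma),L(P,\Gamma)\}$ for such a $P$. The function $\Gamma-L(P,\Gamma)$ satisfies (10) with $c=C$.

The encoder is silent for time $N(C+3\delta)/C$ and then runs the round of Proposition 8 for this function. Constraint (1) holds. On $\mathcal A$ the decoder stops.

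Otherwise the encoder waits a further time $O(N)$ and sends $V^N$ by orthogonal signals, with error probability at most $e^{-N(\max\Gamma-\Lambda_0(\Gamma))}$. The decoder outputs the word whose joint type with the decoded source word minimizes $\Gamma$. By (ii) and (iii),
$$\mathbb Ee^{N\Gamma(T_N)}\le2e^{N(L(P,\Gamma)+7\delta)}+e^{N\Lambda_0(\Gamma)+o(N)}.$$
By (i), $\mathbb E\tau_N\le N(1+3\delta/C)+o(N)$.

If $K$ does not divide $N$, append fewer than $K$ dummy source letters, which changes $\Gamma(T_N)$ by $o(1)$. Finally let $\delta\to0$ slowly with $N$. ∎

## V. Converse Proof

The converse keeps a typical channel output and replaces the source word by one that has a prescribed joint type with the reconstruction. The cost of this replacement is bounded by a triangle inequality.

**Lemma 10.** *Fix a Gaussian code and a time $t$. Let $\mathbb Q$ be a law of $(V^N,Y_{[0,t]})$ with conditional output laws $\mathbb Q_v$. Put*
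$$A=\sum_v\mathbb Q(v)D(\mathbb Q_v\|\mathbb W),\qquad A'=\sum_v\mathbb Q(v)D(\mathbb Q_v\|\mathbb P_v).$$
*If either is finite, then $|\sqrt A-\sqrt{A'}|\le\sqrt{Ct}$.*

*Proof.* Suppose that $A<\infty$, and let $\Sigma=\int_0^tX\,dY$. By (1), $\mathbb E_{\mathbb W}e^{\lambda\Sigma}\le e^{\lambda^2Ct}$ for every source word and every real $\lambda$. By the Donsker–Varadhan inequality, $\Sigma$ is $\mathbb Q$-integrable and $-\mathbb E_{\mathbb Q}\Sigma\le A/\lambda+\lambda Ct$ for $\lambda>0$. Optimizing over $\lambda$ gives
$$A'=A-\mathbb E_{\mathbb Q}\Sigma+\tfrac12\mathbb E_{\mathbb Q}\int_0^tX_r^2\,dr\le A+2\sqrt{ACt}+Ct.$$
For the other direction, $Z=Y-\int X\,dr$ is a Brownian motion under $\mathbb P_v$, and $d\mathbb W/d\mathbb P_v=\exp(-\int X\,dZ-\frac12\int X^2dr)$. The same argument applies with the two measures exchanged. ∎

**Proposition 11 (Converse).** *Let a sequence of Gaussian codes satisfy $\limsup C\,\mathbb E\tau_N/N\le c$. There are a subsequence and a law $P\in\mathcal P(c)$ such that, along the subsequence:*

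*(i) some joint types $P_N\to P$ satisfy $\mathbb P(T_N=P_N)\ge e^{-o(N)}$;*

*(ii) for every $Q$ with $Q_U=P_U$, some joint types $Q_N\to Q$ satisfy*
$$\mathbb P(T_N=Q_N)\ge e^{-NE_{P,c}(Q)-o(N)}.$$

*In particular, $\Lambda^*(\Gamma)\ge\min_{P\in\mathcal P(C)}L(P,\Gamma)$ for every continuous $\Gamma$.*

*Proof.* Put $t=\mathbb E\tau_N+1$, so that $Ct\le Nc+o(N)$. Write $Y$ for $Y_{[0,t]}$. Markov's inequality gives $\mathbb P(\tau_N\le t)\ge1/t$. Hence for some joint type $P_N$, the event
$$\mathcal E=\{\tau_N\le t,\ T_N=P_N\}$$
has probability at least the reciprocal of a polynomial in $N$. Pass to a subsequence on which $P_N\to P$. The first marginal of $P$ is $P_V$, since otherwise $\mathbb P(\mathcal E)$ would be exponentially small.

Let $\bar{\mathbb P}$ be the law of $(V^N,Y)$ given $\mathcal E$. Then $D(\bar{\mathbb P}\|\mathbb P)=O(\ln N)$, so Lemma 10 gives
$$I_{\bar{\mathbb P}}(V^N;Y)+D(\bar{\mathbb P}_Y\|\mathbb W)\le Nc+o(N).\tag{16}$$

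Since $\bar{\mathbb P}(v)\le P_V^N(v)/\mathbb P(\mathcal E)$, the entropy of $V^N$ under $\bar{\mathbb P}$ is at least $NH(P_V)-o(N)$. Given $Y$, the source word lies in one conditional type class of $U^N$. Therefore
$$I_{\bar{\mathbb P}}(V^N;Y)\ge NI(P)-o(N).\tag{17}$$
From (16) and (17) we get $I(P)\le c$, which proves (i). We also get
$$D(\bar{\mathbb P}_Y\|\mathbb W)\le N(c-I(P))+o(N).\tag{18}$$

Now fix $Q$ with $Q_U=P_U$. Choose joint types $Q_N\to Q$ with the same second marginal as $P_N$. Define a law $\mathbb Q$ as follows. Draw $Y$ from $\bar{\mathbb P}_Y$, which determines $U^N$. Then draw $V^N$ uniformly among the words that have joint type $Q_N$ with $U^N$.

Let $i=I_{\mathbb Q}(V^N;Y)$. Under $\mathbb Q$, the source word has a fixed type, and its entropy given $Y$ is $NH_Q(V|U)+o(N)$. Hence
$$i\le NI(Q)+o(N),\qquad D(\mathbb Q_{V^N}\|P_V^N)=N\big[D(Q_V\|P_V)+I(Q)\big]-i+o(N).$$
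For this law, the quantity $A$ in Lemma 10 equals $i+D(\bar{\mathbb P}_Y\|\mathbb W)$. The chain rule, Lemma 10 and (18) give
$$D(\mathbb Q\|\mathbb P)\le N\big[D(Q_V\|P_V)+I(Q)\big]-i+\Big(\sqrt{i+N(c-I(P))}+\sqrt{Nc}\Big)^2+o(N).$$
The right side is nondecreasing in $i$, so it is at most $NE_{P,c}(Q)+o(N)$.

The event $\{\tau_N\le t,\ T_N=Q_N\}$ has $\mathbb Q$-probability one. Its $\mathbb P$-probability is therefore at least $e^{-D(\mathbb Q\|\mathbb P)}$, which proves (ii). The last assertion follows from (i) and (ii) with $c=C$. ∎

## VI. Conclusion

On the infinite-bandwidth Gaussian channel with constraint (1), the function (2) determines all convex distortion tails and the cost of exact synthesis of positive test channels. On a positive DMC, criteria that satisfy (6) depend on the channel only through its capacity.

Two cases are not settled here. For nonconvex criteria on the Gaussian channel, Proposition 11 gives a bound that we do not claim is tight. For DMCs beyond condition (6), we have no analogue of Lemma 7, whose proof scales the input by an arbitrary real factor.

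## Appendix A: Proof of Theorem 3

Let $c_0$ be the right side of (5). We first show that, for $c\ge R$, the inequality $c\ge c_0$ is equivalent to
$$D(Q\|P)\le E_{P,c}(Q)\qquad\text{whenever }Q_U=P_U.\tag{19}$$
For one $Q$, (19) reads $\sqrt{\Delta(Q)}\le\sqrt{c-R+I(Q)}+\sqrt c$. We also have
$$R-\langle Q,\imath\rangle=R+\Delta(Q)-I(Q).$$

If $\Delta(Q)\le c$, then (19) holds. If in addition $\Delta(Q)\ge R$, the ratio in (5) is at most $\Delta(Q)\le c$. If $\Delta(Q)>c$, squaring shows that (19) is equivalent to $R-\langle Q,\imath\rangle\le2\sqrt{c\,\Delta(Q)}$. This says that the ratio is at most $c$, and the equivalence follows.

*Converse.* Suppose that $(V^N,U^N)\sim P^N$ and $\limsup C\,\mathbb E\tau_N/N\le c$. Every joint type $Q$ has probability at most $e^{-ND(Q\|P)}$. Part (i) of Proposition 11 forces its limit law to be $P$, so $c\ge R$. Part (ii) then gives (19). Hence $c\ge c_0$.

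*Achievability.* Let $\delta>0$ and $c=c_0+8\delta$. Then $E_{P,c}\ge E_{P,c_0}+8\delta$ and $4(c-R)\ge8\delta$. By (19) at $c_0$, the convex function $\Gamma(Q)=D(Q\|P)+8\delta$ satisfies (10).

After a silent period of length $N(c+3\delta)/C$, run the round of Proposition 8 on a uniformly permuted source word, and undo the permutation at the decoder. The permutation is read from the noise of the silent period. Properties (i)–(iii) are preserved. Moreover, $\mathbb P(V^N=v,U^N=u,\mathcal A\cap\mathcal N)$ now depends only on the joint type $Q$ of $(v,u)$. By (iii), for large $N$ it is at most
$$e^{-\delta N-ND(Q\|P)}\,e^{-NH(Q)+o(N)}\le\frac1NP^N(v,u).$$

Let the decoder also reject independently with probability $2/N$. Let $\pi(u|v)$ be the probability that it accepts and outputs $u$, given $V^N=v$. By (ii),
$$\pi(u|v)\le\Big(1-\frac2N\Big)\Big(1+\frac1N\Big)P^N(u|v)\le\Big(1-\frac1N\Big)P^N(u|v).$$
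With $p=\min_{v,u}P(u|v)>0$, the residual channel satisfies
$$r(u|v)=\frac{P^N(u|v)-\pi(u|v)}{1-\sum_{u'}\pi(u'|v)}\ge\frac{p^N}N.$$

After a rejection, wait a time $O(N)$ and use orthogonal signals indexed by $\mathcal U^N$, with $\beta\le p^N/N$. The encoder draws the index from the probability vector
$$\frac{r(\cdot|v)-\beta|\mathcal U|^{-N}}{1-\beta},$$
and the decoder outputs the decoded index. That output has law $r(\cdot|v)$, so the overall law of $U^N$ is exactly $P^N(\cdot|v)$.

Rejection has probability $o(1)$, so $C\,\mathbb E\tau_N\le N(c_0+11\delta)+o(N)$. Lengths not divisible by $K$ are handled by dummy letters, and small $N$ by the orthogonal stage alone. Letting $\delta\to0$ completes the proof. ∎

## Appendix B: Proofs of Theorem 4 and Corollary 5

*Converse part of Theorem 4.* Take an admissible sequence and put $t=\lceil\mathbb E\tau_N\rceil+1$. Define $\mathcal E$ and $\bar{\mathbb P}$ as in Proposition 11, and call the limit law $P'$. Inequality (17) holds for $P'$ as before.

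The sum $\Sigma=\sum_{j\le t}\ln[W(Y_j|X_j)/P_Y^*(Y_j)]$ has bounded increments with conditional means at most $C$. By Azuma's inequality, $\mathbb P(\Sigma>Ct+N^{2/3})$ decays faster than any power of $N$. Therefore
$$I_{\bar{\mathbb P}}(V^N;Y^t)\le D(\bar{\mathbb P}\|\mathbb P)+\mathbb E_{\bar{\mathbb P}}\Sigma\le NC+o(N).$$
So $P'\in\mathcal P(C)$, and the sequence has $\limsup\frac1N\ln\mathbb Ee^{N\Gamma(T_N)}\ge\Gamma(P')\ge\Gamma(P)$. The bound $\Lambda^*\ge\Lambda_0$ was noted in Section II.

*Direct part of Theorem 4.* We use the implicit rejection of [9], [11]. Fix $\delta>0$. Take $\eta$ small and $K$ large, and put $n=\lfloor N/K\rfloor$. The fewer than $K$ leftover letters are reconstructed arbitrarily.

Apply the covering lemma to a slight perturbation of $P$ with mutual information below $C$. Follow it by a constant-composition channel code for a capacity-achieving input law. This sends $n$ source letters in $n$ channel uses. With probability tending to one, the joint type $Q_k$ of the block is within $\eta$ of $P$, and the type of its channel output is within $\eta$ of $P_Y^*$.

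The encoder uses this code block by block and computes each $Q_k$ from the feedback. After the first block $k_0$ with $\|Q_{k_0}-P\|>\eta$, it sends only the letter that attains $J$. Put $k_0=K$ if there is no such block, and let $\alpha=1-k_0/K$. The decoder accepts if, in every block, the output type is within $\eta$ of $P_Y^*$ and the reconstruction type is within $\eta$ of $P_U$. It accepts with probability tending to one.

For small $\eta$, the probability of acceptance given $k_0$ is at most $e^{-\alpha N(J-\delta)+o(N)}$. On acceptance, $T_N$ is within $\eta+1/K+o(1)$ of $(1-\alpha)P+\alpha Q$ for some $Q$ with $Q_U=P_U$. By (6) and uniform continuity, $\Gamma(T_N)\le\Gamma(P)+\alpha J+\delta$. Hence
$$\mathbb E[e^{N\Gamma(T_N)};\text{accept}]\le e^{N(\Gamma(P)+2\delta)+o(N)}.$$

After a rejection, send $V^N$ by a block code of length $O(N)$. A sufficiently large implied constant gives any prescribed error exponent in $N$. The proof ends as in Proposition 9. ∎

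*Proof of Corollary 5.* We have $\psi_\theta\ge\theta D_1+\ln\min_{s,v}P_{S|V}(s|v)$. So the maximum defining $\phi_D(Q)$ may be restricted to a bounded interval, and $\phi_D(Q)$ is jointly continuous in $Q$ and $D<D_1$.

Given $(V^N,U^N)$, the letters $S_i$ are independent with laws $P_{S|V}(\cdot|V_i)$. By the method of types, the conditional excess-distortion probability is $e^{-N\phi_D(T_N)+o(N)}$, uniformly. Thus $E^*(D)=-\Lambda^*(-\phi_D)$, and $\Lambda_0(-\phi_D)=-\Theta_{\rm src}(D)$. It remains to verify (6).

Let $P$ attain $\Theta_C(D)$, and let $\theta$ attain $\phi_D(P)$. If $Q_U=P_U$, then
$$\begin{aligned}-\phi_D\big((1-\alpha)P+\alpha Q\big)&\le-\phi_D(P)+\alpha\langle Q-P,\psi_\theta\rangle\\&\le-\phi_D(P)+\alpha\max_{u,v,v'}\big[\psi_\theta(v',u)-\psi_\theta(v,u)\big].\end{aligned}$$
In case (b), the last maximum is at most $J$. In case (a), $\langle P,\psi'_{\theta_0}\rangle\ge D_0+\zeta\ge D$, so concavity lets us take $\theta\le\theta_0$. Then $0\le\psi_\theta\le\theta_0d_{\max}=J$, and the maximum is again at most $J$. ∎

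## References

[1] M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Probl. Inf. Transm.*, 1976.

[2] L. V. Truong and V. Y. F. Tan, "The reliability function of variable-length lossy joint source-channel coding with feedback," *IEEE Trans. Inf. Theory*, 2019; arXiv:1710.07419.

[3] J. P. M. Schalkwijk and M. E. Barron, "Sequential signaling under a peak power constraint," *IEEE Trans. Inf. Theory*, 1971.

[4] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, 1979.

[5] V. Kostina, Y. Polyanskiy, and S. Verdú, "Joint source-channel coding with feedback," *IEEE Trans. Inf. Theory*, 2017; arXiv:1501.07640.

[6] N. Guo and V. Kostina, "Reliability function for streaming over a DMC with feedback," arXiv:2202.05770.

[7] N. Merhav, "On optimum strategies for minimizing the exponential moments of a given cost function," arXiv:1103.2882.

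[8] T. Weissman and N. Merhav, "Tradeoffs between the excess-code-length exponent and the excess-distortion exponent in lossy source coding," *IEEE Trans. Inf. Theory*, 2002.

[9] S. Borade, B. Nakiboğlu, and L. Zheng, "Unequal error protection: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, 2009.

[10] B. Nakiboğlu, S. K. Gorantla, L. Zheng, and T. P. Coleman, "Bit-wise unequal error protection for variable-length block codes with feedback," *IEEE Trans. Inf. Theory*, 2013; arXiv:1101.1934.

[11] B. D. Kudryashov, "Message transmission over a discrete channel with noiseless feedback," *Probl. Inf. Transm.*, 1979.

[12] B. Nazer, Y. Y. Shkel, and S. C. Draper, "The AWGN red alert problem," *IEEE Trans. Inf. Theory*, 2013.

[13] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory*, 2002.

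[14] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.

[15] F. Haddadpour, M. H. Yassaee, S. Beigi, A. Gohari, and M. R. Aref, "Simulation of a channel with another channel," *IEEE Trans. Inf. Theory*, 2017.

[16] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems: Filtering and Control*, Springer, 1985.

[17] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[18] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, 2006.

[19] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[20] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

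[21] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

[22] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Minimum energy to send k bits through the Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, 2011.

[23] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
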